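\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pa}{\mathit{Pa}}

\title{Identifying the Causal Factors of Summarization\\ through Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen et al.\ describe abstractive summarization by a structural causal model with four latent factors. Their main theorem says that, if the confounder varies enough, the sufficient statistics of each factor are identifiable up to a permutation and a shift. Their proof takes the permutation from two theorems on identifiable variational autoencoders, which treat scalar and vector statistics separately and rely on differentiation. We give a short, self-contained proof that uses no derivatives. It rests on one observation: where a sum of functions of separate coordinates has a local minimum, so does every summand. We also state the conditions that the original proof uses implicitly. One of them restricts scalar statistics, and we determine exactly when the conclusion survives without it.
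\end{abstract}

\section{Introduction}

A summary should depend on the main points of a document and not on its incidental details. Chen et al.~\cite{chen} express this in a structural causal model (SCM), where two content factors and two style factors generate a document, its summary and two topic signals. Their summarization method is motivated by an identifiability theorem. A model that fits the data for sufficiently varied values of a confounder recovers each factor separately, up to a permutation and a shift of its sufficient statistics.

The original proof removes the noise from four variables and three pairs of variables. It changes variables using Jacobians and combines the seven resulting identities to obtain an affine relation for each factor. The hardest step, showing that the matrix of this relation is a permutation, is referred to Lemma~3 and Theorems~2 and~3 of Khemakhem et al.~\cite{ivae}. Their Theorem~2 handles vector statistics and needs second derivatives. Their Theorem~3 handles non-monotone scalar statistics and needs a continuously differentiable mixing function.

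We replace these three results by one elementary argument. In both cases, some linear combination of the statistics of a given coordinate has a local minimum. Viewed as a function of all the coordinates, it has a local minimum along an entire hyperplane. Passing this property to the learned coordinates and back singles out one learned coordinate. The earlier part of the proof also becomes shorter: we remove the noise once and solve a triangular system of four equations. Beyond elementary facts, the proof uses only that a characteristic function determines a distribution.

The statement printed in~\cite{chen} omits the hypotheses of the results it invokes, and it is false without them. Section~\ref{sec:view} restores these hypotheses, with continuity in place of differentiability, and Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:impact} is a supplement that describes all the counterexamples arising when the restriction on scalar statistics is dropped.

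\section{Related Work}

\noindent\textbf{Identifiability with Auxiliary Variables.}
Recovering latent coordinates from changes in their distribution is a central method of nonlinear independent component analysis (ICA)~\cite{tcl,gcl}. Our use of deconvolution and log-density ratios follows~\cite{ivae}. Separating factors through observations that share parents follows Sun et al.~\cite{lacim} and Chen et al.~\cite{chen}. Xi and Bloem-Reddy~\cite{xi} showed that the affine relation of~\cite{ivae} needs no Jacobians, and we use their measure-theoretic viewpoint. For the permutation they refer back to the smooth setting of~\cite{ivae}. The recent framework of Yi et al.~\cite{yi} obtains coordinatewise recovery in nonlinear ICA from the mixed-derivative equations of~\cite{gcl}.

\medskip\noindent\textbf{Identifiability from Coordinate Hyperplanes.}
Barin-Pacela et al.~\cite{quant} follow axis-aligned discontinuities of a density through a smooth mixing function. Manring and Huang~\cite{kinks} follow kinks through an analytic one. Our argument also follows a coordinate hyperplane, but marks it by local minima, which every homeomorphism preserves. We know of no earlier use of this argument for the permutation step.

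\medskip\noindent\textbf{Linear ICA.}
Independent sources can be linearly unmixed if at most one is Gaussian~\cite{comon}. Section~\ref{sec:impact} adapts the approach to this fact through Hessians of cumulant generating functions, due to Yeredor~\cite{yeredor} and Theis~\cite{theis}; see also~\cite{survey}. The main proof does not use it.

\section{A Causal View on Summarization}
\label{sec:view}

We recall the graph and the model of~\cite{chen}, and then state the theorem.

\subsection{Causal Relationships}

A confounder $u$ influences four latent factors: core content $l_{cc}$, side content $l_{sc}$, document style $l_{ds}$ and summary style $l_{ss}$. The observed variables are the core topics $o_{ct}$, the side topics $o_{st}$, the summary $y$ and the document $x$. Their parents are
\begin{equation}
\label{eq:parents}
\begin{aligned}
\Pa(o_{ct})&=\{l_{cc}\}, & \Pa(o_{st})&=\{l_{sc}\},\\
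\Pa(y)&=\{l_{cc},l_{ss}\}, & \Pa(x)&=\{l_{cc},l_{sc},l_{ds}\}.
\end{aligned}
\end{equation}

\subsection{Structural Causal Model}

A factor $l$ has coordinates $l_1,\dots,l_{d_l}$, each ranging over an open interval, possibly $\R$. Coordinate $i$ has a base density $Q^l_i$, positive almost everywhere on its interval, and a sufficient statistic $T^l_i$ with values in $\R^{k_l}$. Let $T^l(l)$ be the concatenation of the vectors $T^l_i(l_i)$. Every observed variable $o$ satisfies
\begin{align}
p(\Pa(o)\mid u)&=\prod_{l\in\Pa(o)}\frac{\prod_i Q^l_i(l_i)}{Z^l(u)}
\exp\bigl(\lambda^l(u)\cdot T^l(l)\bigr),\label{eq:family}\\
o&=f_o(\Pa(o))+\varepsilon_o.\label{eq:noise}
\end{align}
The two style factors have no common child, and we allow any dependence between them. This includes the functional relation of~\cite{chen}.

A parameter $\Theta$ consists of the maps $f_o$ and the latent distributions, together with their representation~\eqref{eq:family}. The sizes $d_l,k_l$, the noise distribution and the space $\X_o$ of noiseless values of $o$ are common to all parameters. Each $\X_o$ is a subset of a Euclidean space, possibly of lower dimension. Every parameter is subject to the following conditions.
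\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item The noise vector $(\varepsilon_o)_o$ is independent of the confounder and the factors. Its characteristic function is nonzero almost everywhere.
\item Each $f_o$ is a bijection onto $\X_o$, continuous in both directions.
\item Each $T^l_i$ is continuous and minimal: $a\cdot T^l_i$ is constant only for $a=0$.
\end{enumerate}
One further condition will be imposed on the true parameter alone.
\begin{enumerate}[label=(A\arabic*),start=4]
\item If $k_l=1$, then no $T^l_i$ is strictly monotone.
\end{enumerate}

These conditions come from the original proof. It uses (A1) to cancel the Fourier transform of the noise. It evaluates the true and learned inverse maps at the same points and takes their Jacobians, whereas (A2) asks only for continuity. Condition (A3) takes the place of the differentiability and linear independence assumed in~\cite[Theorem~1(iii)]{ivae}. Some continuity is needed for a pointwise conclusion, since altering a statistic at one point changes no distribution. Finally, (A4) describes the cases covered by~\cite[Theorems~2 and~3]{ivae}.

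\subsection{Identifiability Analysis}

Write $[f_o]^{-1}_l$ for the part of $f_o^{-1}$ that returns factor $l$. A \emph{block permutation matrix} has exactly one nonzero block in each block row and each block column, and these blocks are invertible.

\begin{definition}[$\sim_P$ Equivalence]
We write $\Theta\sim_P\tilde\Theta$ if the two parameters give the same joint distribution of $(o_{ct},o_{st},y,x)$ and, for each factor $l$, there are a vector $v^l$ and a block permutation matrix $A^l$, with blocks of size $k_l\times k_l$, such that
\begin{equation}
\label{eq:equiv}
T^l\bigl([f_o]^{-1}_l(w)\bigr)
=A^l\,\tilde T^l\bigl([\tilde f_o]^{-1}_l(w)\bigr)+v^l
\end{equation}
whenever $l\in\Pa(o)$ and $w\in\X_o$.
\end{definition}

Let $\Theta$ be the true parameter. Call $\tilde\Theta$ a \emph{learned parameter} if it gives the true joint distribution of the observed variables for every value of $u$. The \emph{variety assumption} says that there are values $u_0,\dots,u_{k_u}$ such that, for each factor $l$, the matrix
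\[
L^l=\bigl[\lambda^l(u_1)-\lambda^l(u_0),\ \dots,\ \lambda^l(u_{k_u})-\lambda^l(u_0)\bigr]
\]
has rank $d_lk_l$.

\begin{theorem}[$\sim_P$ Identifiability]
\label{thm:main}
If $\Theta$ satisfies the variety assumption and \textup{(A4)}, then $\Theta\sim_P\tilde\Theta$ for every learned parameter $\tilde\Theta$.
\end{theorem}

\noindent\textbf{Discussion.}
Three points connect this statement with the wording of~\cite{chen}.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \emph{Learning.} An exact fit given $u$ is also the starting point of the original proof, where it is attributed to universal approximation.
\item \emph{Variety.} The original asks for enough values of $u$ and a matrix of full rank, and its proof inverts each $L^l$. Our assumption holds whenever each $L^l$ is invertible, and also whenever the matrix obtained by stacking them is invertible.
\item \emph{Permutation.} The word has the block meaning of~\cite[Definition~2]{ivae}, which is what the theorems invoked in~\cite{chen} provide. Entries in $\{0,1\}$ cannot be demanded, because $(T,\lambda)$ and $(2T,\lambda/2)$ describe the same model. Absorbing the blocks into $\tilde T$ and $\tilde\lambda$ changes no distribution and leaves an ordinary permutation matrix.
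\end{enumerate}

\section{Proof}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The observed distributions agree by the definition of a learned parameter. We establish~\eqref{eq:equiv} in three steps: \emph{Denoising}, \emph{Identifying} and \emph{Matching}.

\medskip\noindent\textbf{(1) Denoising.}
Let $W=(W_o)_o$ collect the four noiseless observations $W_o=f_o(\Pa(o))$. Given $u_q$, the characteristic function of the observed vector is that of $W$ times that of the noise. By (A1), the characteristic functions of $W$ under $\Theta$ and $\tilde\Theta$ agree almost everywhere, hence everywhere by continuity. So $W$ has the same distribution $\mu_q$ under both parameters.

Draw $W$ from $\mu_0$ and, for $l\in\Pa(o)$, put
\[
z^l=[f_o]^{-1}_l(W_o),\qquad \tilde z^l=[\tilde f_o]^{-1}_l(W_o).
\]
Almost surely, neither value depends on which child $o$ of $l$ is used. Indeed, both models generate $\mu_0$, and each passes a single value of $l$ to all its children.

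\medskip\noindent\textbf{(2) Identifying.}
Consider the likelihood ratio of $W_o$ under $\mu_q$ against $\mu_0$. Since $f_o$ is a bijection, it is the ratio of the latent densities~\eqref{eq:family}, evaluated at $f_o^{-1}(W_o)$. Its logarithms, for $q=1,\dots,k_u$, therefore form the vector $\sum_{l\in\Pa(o)}r^l$, where
\[
r^l=(L^l)^\top T^l(z^l)+c^l,\qquad c^l_q=\log\frac{Z^l(u_0)}{Z^l(u_q)}.
\]
Computing the same ratios from $\tilde\Theta$ gives
\[
\sum_{l\in\Pa(o)}r^l=\sum_{l\in\Pa(o)}\tilde r^l\qquad\text{almost surely}.
\]
Take $o=o_{ct},o_{st},y,x$ in this order. By~\eqref{eq:parents}, each equation contains just one new factor, so $r^l=\tilde r^l$ for every $l$. By the variety assumption, $(L^l)^\top$ has a left inverse. Applying it gives a square matrix $A^l$ and a vector $v^l$ with
\begin{equation}
\label{eq:affine}
T^l(z^l)=A^l\,\tilde T^l(\tilde z^l)+v^l\qquad\text{almost surely}.
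\end{equation}
Both sides of~\eqref{eq:equiv} are continuous and $W_o$ has full support in $\X_o$, so~\eqref{eq:equiv} holds for every $w$. If $a^\top A^l=0$, then $a\cdot T^l$ is constant. Varying one coordinate at a time gives $a=0$ by (A3). Hence $A^l$ is invertible.

\medskip\noindent\textbf{(3) Matching.}
Fix $o$. Let $z_1,\dots,z_n$ be the scalar components of $f_o^{-1}$, and let $\tilde z_1,\dots,\tilde z_n$ be those of $\tilde f_o^{-1}$. By (A2), each of these coordinate systems identifies $\X_o$ topologically with a product of open intervals. Number the statistics accordingly. Step~(2) says that, everywhere on $\X_o$,
\begin{equation}
\label{eq:row}
T_i(z_i)=\sum_{m=1}^n A_{im}\tilde T_m(\tilde z_m)+v_i\qquad(i=1,\dots,n),
\end{equation}
where $A=(A_{im})=\operatorname{diag}(A^l:l\in\Pa(o))$ is invertible. Fix $i$. We show that at most one block $A_{im}$ is nonzero, using the following observation.
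\begin{quote}
$(\ast)$ If $\sum_m g_m(z_m)$ has a local minimum at a point of $\X_o$, then every summand has a local minimum there. The same holds for sums $\sum_m g_m(\tilde z_m)$.
\end{quote}
Here minima need not be strict. To verify $(\ast)$, move one coordinate and keep the others fixed.

\smallskip\emph{Finding a minimum.}
There are points $t_1<t_2$ and a vector $a\neq0$ with $a\cdot T_i(t_1)=a\cdot T_i(t_2)$. For a vector statistic, choose any two points and take $a$ orthogonal to $T_i(t_1)-T_i(t_2)$. For a scalar statistic, (A4) and continuity imply that $T_i$ is not injective. On $[t_1,t_2]$, the function $a\cdot T_i$ then attains its minimum or its maximum at an interior point $t$. Replacing $a$ by $-a$ if necessary, we find that $a\cdot T_i(z_i)$ has a local minimum at every point of
\[
H=\{z_i=t\}\subset\X_o.
\]

\emph{Passing to the learned coordinates and back.}
By~\eqref{eq:row}, the nonconstant function $a\cdot T_i(z_i)$ equals $\sum_m b_m\cdot\tilde T_m(\tilde z_m)$ plus a constant, where $b_m=A_{im}^\top a$. Choose $j$ with $b_j\neq0$. Since $A$ is invertible, we can in turn write
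\[
b_j\cdot\tilde T_j(\tilde z_j)=\sum_m g_m(z_m)
\]
with continuous functions $g_m$. Applying $(\ast)$ twice shows that each $g_m(z_m)$ has a local minimum at every point of $H$.

For $m\neq i$, the coordinate $z_m$ takes all its values on $H$, so $g_m$ has a local minimum at every point of its interval. Each set $\{g_m\ge c\}$ is then both open and closed, so $g_m$ is constant. Absorbing these constants into $g_i$ leaves
\begin{equation}
\label{eq:shared}
b_j\cdot\tilde T_j(\tilde z_j)=g_i(z_i)\qquad\text{on }\X_o.
\end{equation}

\emph{Reading off the row.}
Only countably many level sets of $g_i$ contain an interval of positive length, because each such set contains a different rational. The continuous nonconstant function $b_j\cdot\tilde T_j$ takes uncountably many values. We can therefore choose $s$ such that the level set of $g_i$ at the value $b_j\cdot\tilde T_j(s)$ contains no such interval. By~\eqref{eq:shared}, $z_i$ maps the connected set $\{\tilde z_j=s\}$ into this level set, so $z_i$ is constant there. Thus the right side of~\eqref{eq:row} is constant on $\{\tilde z_j=s\}$. Varying $\tilde z_m$ alone, for $m\neq j$, shows that $A_{im}\tilde T_m$ is constant. Hence $A_{im}=0$ by (A3).

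\smallskip
Each block row of $A^l$ therefore has at most one nonzero block. Being invertible, $A^l$ is a block permutation matrix.
\end{proof}

\section{Impact of the Constraint on Scalar Statistics}
\label{sec:impact}

The proof of Theorem~\ref{thm:main} is complete. Since the statement in~\cite{chen} does not mention (A4), we also settle the remaining cases, which the original proof does not reach. Call a coordinate $l_i$ \emph{exceptional} if $k_l=1$, the statistic $T^l_i$ is strictly monotone, and $T^l_i(l_i)$ is Gaussian given $u_0$.

\begin{proposition}
\label{prop:sharp}
Let $\Theta$ satisfy the variety assumption, but not necessarily \textup{(A4)}. Then $\Theta\sim_P\tilde\Theta$ for every learned parameter $\tilde\Theta$ if and only if each factor has at most one exceptional coordinate.
\end{proposition}

\begin{proof}
\textbf{(1) Necessity.}
We use the familiar Gaussian rotation, as in~\cite[Proposition~1]{ivae}. Suppose that $l_1$ and $l_2$ are exceptional, and that their statistics have variances $\sigma_1^2$ and $\sigma_2^2$ given $u_0$. Each statistic is a homeomorphism onto an interval that carries a Gaussian distribution, hence onto $\R$. Exponential tilting changes only the mean of a Gaussian. So, given any $u$, the vector
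\[
G=\bigl(T^l_1(l_1)/\sigma_1,\ T^l_2(l_2)/\sigma_2\bigr)
\]
is Gaussian with identity covariance. The same is true of $RG$, where $R$ is the rotation by $\pi/4$.

Use the components of $RG$ as latent coordinates in place of $l_1,l_2$, with statistics $\tilde T(t)=t$, and absorb the inverse change of coordinates into the maps $f_o$. This gives a learned parameter. The matrix $A^l$ in~\eqref{eq:equiv} is unique by (A3), and it contains the submatrix $\operatorname{diag}(\sigma_1,\sigma_2)R^{-1}$, which has no zero entry. So it is not a block permutation matrix.

\medskip\noindent\textbf{(2) Sufficiency.}
In Section~\ref{sec:proof}, only Step~(3) uses (A4), and only for the row under consideration. It thus remains to treat a factor with $k_l=1$. Write~\eqref{eq:affine} as $S=A\tilde S+v$, with $A$ invertible.

The expectation $\mathbb{E}_{\mu_0}e^{\theta\cdot S}$ is finite when $\theta$ is zero or a column of $L^l$. It is therefore finite on the convex hull of these points, whose interior $U$ is nonempty by the variety assumption. For $\theta\in U$, reweight $\mu_0$ in proportion to $e^{\theta\cdot S}$, or equivalently to $e^{(A^\top\theta)\cdot\tilde S}$. Each of $S$ and $\tilde S$ still has independent nonconstant coordinates, now with finite variances. Their covariance matrices $D$ and $\tilde D$ are thus diagonal and invertible, and
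\begin{equation}
\label{eq:cov}
D(\theta)=A\tilde D(\theta)A^\top,\qquad
D_{ii}(\theta)=\psi_i''(\theta_i),\qquad
\psi_i(t)=\log\mathbb{E}_{\mu_0}e^{tS_i}.
\end{equation}

Suppose that $S_i$ is not Gaussian. By uniqueness of Laplace transforms, $\psi_i''$ is constant on no open interval. So there are two points of $U$ that differ only in coordinate $i$ and give different values of $D_{ii}$. Subtracting~\eqref{eq:cov} at these points shows that $(A^{-1}e_i)(A^{-1}e_i)^\top$ is diagonal, where $e_i$ is the $i$th unit vector. Hence $A^{-1}e_i$ has a single nonzero entry. Since $A^\top=\tilde D^{-1}A^{-1}D$, so does row $i$ of $A$.

Together with Step~(3), this shows that every non-exceptional row $i$ has a single nonzero entry, say in column $\pi(i)$. These columns are distinct because $A$ is invertible. If there is an exceptional row $h$, then for every $i\neq h$,
\[
0=D_{hi}=A_{h,\pi(i)}\,\tilde D_{\pi(i),\pi(i)}\,A_{i,\pi(i)}.
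\]
Hence $A_{h,\pi(i)}=0$, and row $h$ is supported on the one remaining column.
\end{proof}

For a concrete counterexample, give each factor two coordinates. Let the eight coordinates have distribution $N(\lambda(u),I_8)$ and statistics $T(t)=t$, with $\lambda(u_0)=0$ and $\lambda(u_q)=e_q$ for $1\le q\le8$. Take identity maps $f_o$ and Gaussian noise. The stacked variety matrix is $I_8$, yet every coordinate is exceptional. Variety alone therefore does not imply $\sim_P$ identifiability.

\section{Conclusion}

The identifiability theorem for the summarization SCM follows from one deconvolution, four likelihood-ratio identities and an observation about local minima. The last step treats scalar and vector statistics together and needs only continuity. It does not use the summarization graph, so it also supplies the permutation step in the single-observation model of~\cite{ivae} under (A1)--(A4).

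Like the original theorem, the result concerns exact population fits with continuous observations and a fixed noise distribution. It gives no finite-sample guarantee, and it does not show that a trained summarizer satisfies the variety assumption.

\end{document}
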